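# SHARP MINIMAX REDUNDANCY OF LOSSY CODING FOR STABLE TIME-VARYING AUTOREGRESSIVE GAUSSIAN PROCESSES WITH UNKNOWN SMOOTH COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*The rate-distortion function of a Gaussian time-varying autoregressive (TVAR) process presumes known coefficient curves, whereas in practice they are fitted to the signal. We determine the resulting extra expected code length under squared error. The processes are stable, have fixed order, and range over a compact class of smoothness $\beta>0$. We assume that the rate is positive and that each spectrum meets its water level only on a null set. We prove that the minimax redundancy over $N$ samples equals, up to $o(N^{1/(2\beta+1)})$, the capacity of a white Gaussian noise channel whose input is the reverse water-filling rate allocation on the time-frequency plane. This holds whether distortion is constrained on average or for every signal. For Hölder classes the redundancy has exact order $N^{1/(2\beta+1)}$. For Sobolev classes of integer order we find the leading constant, in which the Fisher information is integrated only over the frequencies above the water level.*

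## 1. INTRODUCTION

The rate-distortion function of a stationary Gaussian source is given by reverse water-filling on its spectrum [1]. Gray [2] and Hashimoto and Arimoto [3] treated nonstationary autoregressions with constant coefficients. Wu [4] formulated $R(D)$ for Gaussian TVAR processes as a water-filling integral over time and frequency, and proposed it as a benchmark for coders of signals described by fitted TVAR models. Second-order refinements for Gaussian sources with memory are due to Tian and Kostina [5] and to Taşçı and Kostina [6]. In all of these results the code may depend on the coefficients. A fitted model is not known to the decoder, and a time-varying model has infinitely many parameters. To use the benchmark, one must know what this ignorance costs.

In lossless coding the cost is the capacity of the channel from the parameter to the data [7], and its order for nonparametric classes is well studied [8], [9]. In lossy coding, redundancy bounds are known for finite alphabets and parametric families [10]–[12] and for memoryless envelope classes [13]. Mahmood and Wagner [14] found the minimax order, up to logarithmic factors, for finite-alphabet memoryless sources. Kleijn and Ozerov [15] studied the division of rate between model and signal at high resolution. We know of no earlier determination of the lossy redundancy, even in order, for a nonparametric class of sources with memory at distortions where part of the spectrum lies under water.

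In this paper we solve this problem for stable TVAR processes with smooth coefficients, at every positive rate at which the spectra are not flat at the water level. Theorem I is a redundancy-capacity theorem whose channel input is the integrand of Wu's formula, $\frac12\log^+(S/\theta)$. It is the rate allocation, rather than the whole spectrum, that has to be paid for. Theorem II gives the exact order for Hölder classes and the exact constant for Sobolev classes of integer order.

The channel resembles the white noise model for the full log-spectrum in [16], [17]. Those statistical equivalences involve no distortion and are not used here. The constant is of the kind found by Pinsker [18] for estimation and by Xu and Liang [19] for prediction.

We first review the $R(D)$ function and define the redundancy. We then derive the capacity formula, and finally evaluate it.

## 2. PRELIMINARY REVIEW FOR *R*(*D*) FUNCTION AND REDUNDANCY

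Logarithms are natural and code lengths are in nats. For a curve $a=(a_0,\dots,a_M):[0,1]\to\mathbb R^{M+1}$, the Gaussian TVAR process is defined by

$$\sum_{m=0}^M a_m(t/N)\,x_{t-m}=z_t,\qquad t=1,\dots,N,\tag{1}$$

where $x_t=0$ for $t\le0$ and the $z_t$ are i.i.d. $N(0,1)$. The model of [4] has the constant gain $a_0=1/\sigma_z$. Writing Eq. (1) as $z=A_ax$, the covariance matrix is $\Phi_a=(A_a^\top A_a)^{-1}$. Put

$$S_a(r,\omega)=\Big|\sum_{m=0}^M a_m(r)e^{-jm\omega}\Big|^{-2},\qquad \langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\!\int_0^1 f\,dr\,d\omega,\qquad \|f\|_2^2=\langle|f|^2\rangle .$$

If $\lambda_i$ are the eigenvalues of $\Phi_a$, the $N$th-order rate-distortion function and its water level $\theta_{a,N}$ are given by [1]

$$ND=\sum_i\min(\theta_{a,N},\lambda_i),\qquad NR_N(a,D)=\sum_i\tfrac12\log^+\frac{\lambda_i}{\theta_{a,N}}.\tag{2}$$

For continuous stable curves, the limit is the formula of [4],

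$$D=\langle\min(\theta_a,S_a)\rangle,\qquad R(a,D)=\langle b_a\rangle,\qquad b_a=\tfrac12\log^+\frac{S_a}{\theta_a}.\tag{3}$$

We call $b_a$ the *rate allocation*.

For any covariance matrix $\Phi$ with eigenvalues $\lambda_i$, define

$$\Lambda_\theta(\Phi)=\sum_i\Big[\tfrac12\log^+\frac{\lambda_i}\theta+\frac{\min(\lambda_i,\theta)}{2\theta}\Big],\qquad \varphi_\theta(\lambda)=\frac1{\max(\lambda,\theta)}.$$

The summand is a concave function of $\lambda_i$ with derivative $\varphi_\theta/2$. The Lagrangian form of Eq. (2) states that, for Gaussian $X$ with covariance $\Phi$ and any $Y$,

$$I(X;Y)+\frac{E\|X-Y\|^2}{2\theta}\ge\Lambda_\theta(\Phi).\tag{4}$$

A code maps $x\in\mathbb R^N$ to a word of length $\ell(x)$ in a prefix set, and maps that word to a reproduction $y(x)$. The minimax redundancy of a class $\mathcal A$ is

$$\inf_{\text{codes}}\ \sup_{a\in\mathcal A}\ \big[E_a\ell(X)-NR_N(a,D)\big].$$

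We write $\mathrm{Red}_N^{\rm av}$ when the codes must satisfy $E_a\|X-y(X)\|^2\le ND$ for every $a\in\mathcal A$. We write $\mathrm{Red}_N^{\max}$ when they must satisfy $\|x-y(x)\|^2\le ND$ for every $x$. Clearly $\mathrm{Red}_N^{\rm av}\le \mathrm{Red}_N^{\max}$.

Let $W$ be white Gaussian noise on the time-frequency plane, so that $EW(f)W(g)=\langle fg\rangle$. The *allocation channel* is

$$a\longmapsto\mu_a+W,\qquad \mu_a=\sqrt{2N}\,b_a .\tag{5}$$

Its capacity with inputs in a set $\mathcal B$ is denoted by $\mathrm{Cap}_N(\mathcal B)$. For a prior $\pi$ on a finite set $\mathcal U$, the divergence of the output under $a$ from the output under $\pi$ is

$$\kappa_\pi(a)=-E\log\sum_{u\in\mathcal U}\pi_u\exp\big(W(\mu_u-\mu_a)-\tfrac12\|\mu_u-\mu_a\|_2^2\big).\tag{6}$$

We use three standard facts [7], [20]. For every $\pi$, $\mathrm{Cap}_N(\mathcal B)\le\sup_{\mathcal B}\kappa_\pi$. A capacity-achieving prior on $\mathcal U$ satisfies $\kappa_\pi\le\mathrm{Cap}_N(\mathcal U)$ on $\mathcal U$, with equality on average. The capacity of a union of $n$ sets exceeds the largest of their capacities by at most $\log n$.

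For an $N\times N$ matrix, $\|B\|$ is the operator norm, $\|B\|_F$ is the Frobenius norm, and $|B|=N^{-1/2}\|B\|_F$ is the weak norm. The Hanson–Wright inequality [21] states that, for $\xi\sim N(0,I)$, $s>0$ and an absolute constant $C$,

$$\Pr\big\{|\xi^\top B\xi-\operatorname{tr}B|>C(\|B\|_F\sqrt s+\|B\|s)\big\}\le2e^{-s}.\tag{7}$$

## 3. REDUNDANCY FOR UNKNOWN GAUSSIAN TVAR PROCESS

Fix $M$, $D>0$ and $\beta>0$, and put

$$\varepsilon=N^{-\beta/(2\beta+1)},\qquad k=N\varepsilon^2=\varepsilon^{-1/\beta}=N^{1/(2\beta+1)}.$$

We consider a nonempty class $\mathcal A$ of continuous curves, compact in the supremum norm, that satisfies the following.

*Condition:*

(i) *Stability.* $\sum_m a_m(r)\zeta^m\neq0$ for all $|\zeta|\le1$, $r\in[0,1]$ and $a\in\mathcal A$.

(ii) *Smoothness.* For some $K$ and all $0<\delta\le1$, the class is covered by at most $\exp(K\delta^{-1/\beta})$ sets of diameter at most $\delta$ in the supremum norm. Also $\|a(r)-a(r')\|=o(\varepsilon)$ uniformly over $a\in\mathcal A$ and $|r-r'|\le1/N$.

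(iii) *Regular water level.* For every $a\in\mathcal A$ we have $D<\langle S_a\rangle$, and the set $\{S_a=\theta_a\}$ has measure zero.

Part (ii) holds for bounded sets in the Hölder space of any order $\beta>0$ [22], and in the Sobolev space $H^\beta$ of integer order $\beta\ge1$ [23]. The increments over $1/N$ are $O(N^{-\min(\beta,1)})$ and $O(N^{-1/2})$, respectively.

Below, $N$ is large and $c,C$ denote positive constants that depend only on $\mathcal A$ and $D$. By compactness, $c\le S_a\le C$, $\langle S_a\rangle-D\ge c$, and $\theta_a$ is continuous in $a$. Compactness and (iii) also give

$$\lim_{\eta\downarrow0}\ \sup_{a\in\mathcal A}\ \langle 1\{|S_a-\theta_a|\le\eta\}\rangle=0.\tag{8}$$

By (i), there is a $q$ such that the $q$th power of every companion matrix of Eq. (1) has norm at most $1/4$. By equicontinuity, every product of $q$ consecutive companion matrices then has norm at most $1/2$. Hence the entries of $A_a^{-1}$ decay geometrically away from the diagonal, and $cI\le\Phi_a\le CI$.

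**Matrices and their symbols.** We use a version of the calculus of locally Toeplitz matrices [24], [25]. All objects may depend on $N$. A *slow symbol* is a function $p=\sum_{|m|\le q}p_m(r)e^{-jm\omega}$ of fixed degree whose coefficients are uniformly bounded and vary by $o(1)$, uniformly, over distances $1/N$. Let $\mathrm{Op}(p)$ be the matrix with $(t,s)$ entry $p_{t-s}(t/N)$.

For uniformly bounded $f$, write $B\sim f$ if for every $\eta>0$ there is a slow symbol $p$ with

$$\limsup_N|B-\mathrm{Op}(p)|\le\eta,\qquad\limsup_N\|f-p\|_2\le\eta .$$

Call $t=t_N$ a *regular level* of $S$ if $\lim_{\eta\downarrow0}\limsup_N\langle1\{|S-t|\le\eta\}\rangle=0$.

**Lemma 1.**

(a) The relation $\sim$ respects bounded linear combinations and adjoints. If $B\sim f$ and $B'\sim f'$, then $N^{-1}\operatorname{tr}BB'-\langle ff'\rangle\to0$. If one of $\|B\|,\|B'\|$ is bounded, then also $BB'\sim ff'$.

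(b) Let $\Phi\sim S$ be symmetric, with the spectrum of $\Phi$ and the values of $S$ in $[c,C]$. Then $\psi(\Phi)\sim\psi(S)$ for uniformly bounded, uniformly Lipschitz $\psi$. At a regular level $t$, $1\{\Phi>t\}\sim1\{S>t\}$.

(c) In addition, let the regular level $t$ be bounded away from $0$ and $\infty$, and let $\Delta\sim f$ be symmetric with $\|\Delta\|$ bounded. Then $\|\varphi_t(\Phi+\varepsilon\Delta)-\varphi_t(\Phi)\|\to0$ and

$$\varepsilon^{-1}\big[\varphi_t(\Phi+\varepsilon\Delta)-\varphi_t(\Phi)\big]\sim-1\{S>t\}\,f/S^2 .$$

*Proof.* (a) For slow symbols, $\|\mathrm{Op}(p)\|$ is bounded and $N^{-1}\operatorname{tr}\mathrm{Op}(p)$ is a Riemann sum for $\langle p\rangle$. The matrices $\mathrm{Op}(p)\mathrm{Op}(p')-\mathrm{Op}(pp')$ and $\mathrm{Op}(p)^*-\mathrm{Op}(\bar p)$ are banded, with entries $o(1)$ apart from boundedly many bounded corner entries. The general case follows by approximating first one factor and then the other, using $|BB'|\le|B|\,\|B'\|$ and $N^{-1}|\operatorname{tr}BB'|\le|B|\,|B'|$.

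(b) Approximate $\psi$ uniformly by polynomials of fixed degree with bounded coefficients. Taking $\psi$ to be a bump function shows that the proportion $n_\eta$ of eigenvalues of $\Phi$ within $\eta$ of $t$ satisfies $\lim_{\eta\downarrow0}\limsup_N n_\eta=0$. The indicator can therefore be approximated by Lipschitz ramps.

(c) The first claim follows from polynomial approximation. For the second, put $\varphi_t'(\lambda)=-\lambda^{-2}1\{\lambda>t\}$ and

$$R=\varepsilon^{-1}[\varphi_t(\Phi+\varepsilon\Delta)-\varphi_t(\Phi)]-\Delta\varphi_t'(\Phi).$$

By (a) and (b) it suffices to show that $|R|\to0$. Take matrix entries between the eigenvectors of $\Phi+\varepsilon\Delta$, with eigenvalues $\lambda_i'$, and those of $\Phi$, with eigenvalues $\lambda_l$. Then

$$R_{il}=\Big[\frac{\varphi_t(\lambda_i')-\varphi_t(\lambda_l)}{\lambda_i'-\lambda_l}-\varphi_t'(\lambda_l)\Big]\Delta_{il},$$

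where $R_{il}=\Delta_{il}=0$ if $\lambda_i'=\lambda_l$. The bracket is bounded. Its modulus is at most $C_\eta|\lambda_i'-\lambda_l|$ when $|\lambda_l-t|>\eta$. Since $(\lambda_i'-\lambda_l)\Delta_{il}$ is an entry of $(\Phi+\varepsilon\Delta)\Delta-\Delta\Phi$,

$$|R|^2\le C_\eta^2\,|\Phi\Delta-\Delta\Phi+\varepsilon\Delta^2|^2+O(n_\eta\|\Delta\|^2).$$

The commutator has symbol zero, so its weak norm tends to zero by (a). Let $N\to\infty$ and then $\eta\downarrow0$. ∎

The lemma applies to every sequence of choices of curves, so the limits derived from it are uniform in those choices. Since $A_a$ is the matrix of a slow symbol, $\Phi_a\sim S_a$. The function $\theta\mapsto\langle\min(\theta,S_a)\rangle$ has slope at least $c$ for $\theta\le\theta_a+c$, because $\langle(S_a-\theta_a)^+\rangle=\langle S_a\rangle-D$ is bounded below. Consequently $\theta_{a,N}-\theta_a\to0$ uniformly.

**Division of the class into cells.** Fix $T\ge1$, which will tend to infinity after $N$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $T$.

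Partition $\mathcal A$ by (ii) into sets of diameter at most $T\varepsilon$. Split these so that $\theta_a$ and $\theta_{a,N}$ each vary by at most $1/N$ on every piece. In each piece choose a reference curve $\bar a$, with covariance $\bar\Phi$ and spectrum $\bar S$, and set

$$\theta=\theta_{\bar a,N},\qquad H_a=\varphi_\theta(\Phi_a),\qquad\chi=1\{\bar S>\theta_{\bar a}\},\qquad P=1\{\bar\Phi>\theta+\sqrt\varepsilon\}.$$

Finally, split each piece according to the integer part of $\operatorname{tr}(H_{\bar a}^2\Phi_a)$. This last step will control the distortion. We call the resulting sets *cells*, and each cell keeps the reference curve of its piece. The logarithm of the number of cells is at most $KT^{-1/\beta}k+O(\log N)$.

In each cell choose an $\varepsilon/T^2$-net $\mathcal U$ with $\log|\mathcal U|=O(k)$. For $a$ in the cell, define

$$\Delta_a=\frac{\Phi_a-\bar\Phi}\varepsilon,\qquad d_a=\frac{S_a-\bar S}{\varepsilon\bar S}.$$

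By (ii), $(A_a-A_{\bar a})/\varepsilon$ is the matrix of a slow symbol. We also have

$$\Phi_a-\bar\Phi=-\Phi_a\big[(A_a-A_{\bar a})^\top A_a+A_{\bar a}^\top(A_a-A_{\bar a})\big]\bar\Phi .$$

Lemma 1 and Eq. (8) now give

$$\|\Delta_a\|=O(1),\qquad\Delta_a\sim\bar Sd_a,\qquad P\sim\chi.\tag{9}$$

Next, $\log(S_a/\theta_a)=\log(\bar S/\theta_{\bar a})+\varepsilon d_a+o(\varepsilon)$. By Eq. (8), the two logarithms have the same sign outside a set of measure $o(1)$. Hence

$$\big\|\mu_a-\mu_{\bar a}-\sqrt{k/2}\,\chi d_a\big\|_2=o(\sqrt k).\tag{10}$$

Within a cell, $\|\mu_a-\mu_u\|_2\le C\sqrt N(\|a-u\|_\infty+1/N)$. The term $W(\mu_a)$ in Eq. (6) has mean zero and may be dropped. Moving $a$ to its nearest net point therefore changes $\kappa_\pi(a)$ by at most $C(T\sqrt k)(\sqrt k/T^2)$. For a capacity-achieving prior on $\mathcal U$, and every $a$ in the cell, we obtain

$$\kappa_\pi(a)\le\mathrm{Cap}_N(\mathcal U)+Ck/T.\tag{11}$$

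With $\delta_T=KT^{-1/\beta}+C/T$, it follows that

$$\max_{\rm cells}\mathrm{Cap}_N(\mathcal U)\le\mathrm{Cap}_N(\mathcal A)\le\max_{\rm cells}\mathrm{Cap}_N(\mathcal U)+\delta_Tk+o(k).\tag{12}$$

Finally, $\Lambda_\theta(\Phi_a)-ND/2\theta$ is $O(N)$-Lipschitz in $\theta\ge D$, so Eq. (2) gives

$$\Lambda_\theta(\Phi_a)-\frac{ND}{2\theta}=NR_N(a,D)+O(1).\tag{13}$$

**Comparison with the allocation channel.** The next lemma serves both halves of the coding theorem. It concerns two families of covariances $\Psi_a$, each with a level $t$.

- *Case I:* $\Psi_a=\Phi_a$ and $t=\theta$.
- *Case II:* $\Psi_a=\bar\Phi+\varepsilon P\Delta_aP$, and $t>0$ is a constant less than half of a common lower bound for all $S_a$ and all eigenvalues of the $\Phi_a$.

In either case, put

$$F_u(x)=\tfrac12x^\top\varphi_t(\Psi_u)x-\tfrac12\log\det\big(t\varphi_t(\Psi_u)\big)\ge0 .$$

**Lemma 2.** In both cases, if $X$ has law $N(0,\Psi_a)$, then

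$$E\Big[-\log\sum_{u\in\mathcal U}\pi_ue^{-F_u(X)}\Big]=\Lambda_t(\Psi_a)+\kappa_\pi(a)+o(k),$$

uniformly over cells, curves $a$ in the cell, and priors $\pi$ on $\mathcal U$.

*Proof.* In both cases, Eq. (9) and Lemma 1(c) give

$$\varepsilon^{-1}[\varphi_t(\Psi_a)-\varphi_t(\bar\Phi)]\sim-\chi d_a/\bar S.\tag{14}$$

The same holds for a convex combination of $\Psi_a$ and $\Psi_u$, with the corresponding combination of $d_a$ and $d_u$.

We have $EF_a(X)=\Lambda_t(\Psi_a)$ and $EF_u(X)=\Lambda_t(\Psi_u)+\frac12\operatorname{tr}\varphi_t(\Psi_u)(\Psi_a-\Psi_u)$. Differentiating $\Lambda_t$ along the segment from $\Psi_u$ to $\Psi_a$ shows that $\gamma_u=EF_u-EF_a$ equals

$$\frac12\int_0^1\operatorname{tr}\big[\varphi_t(\Psi_u)-\varphi_t(\Psi_u+s(\Psi_a-\Psi_u))\big](\Psi_a-\Psi_u)\,ds .$$

By Eqs. (14) and (10),

$$\gamma_u=\tfrac k4\langle\chi(d_u-d_a)^2\rangle+o(k)=\tfrac12\|\mu_u-\mu_a\|_2^2+o(k).\tag{15}$$

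Write $X=\Psi_a^{1/2}\xi$. Then $F_a-F_u=Z_u-\gamma_u$, where

$$Z_u=\tfrac12(\xi^\top B_u\xi-\operatorname{tr}B_u),\qquad B_u=\Psi_a^{1/2}[\varphi_t(\Psi_a)-\varphi_t(\Psi_u)]\Psi_a^{1/2}.$$

By Lemma 1(c), $\|B_u\|=o(1)$ and $\|B_u\|_F=O(\sqrt k)$. Let $G_u=W(\mu_u-\mu_a)$, with $W$ independent of $\xi$. By Eqs. (14) and (10) again,

$$\tfrac12\operatorname{tr}B_uB_v=\tfrac k2\langle\chi(d_u-d_a)(d_v-d_a)\rangle+o(k)=EG_uG_v+o(k).\tag{16}$$

We compare $Z$ with $G$ by the interpolation method of Nourdin, Peccati and Viens [26]. Let $\psi(z)=\log\sum_u\pi_ue^{z_u-\gamma_u}$, so that $\sum_{u,v}|\partial_{uv}\psi|\le2$. Gaussian integration by parts gives $E[Z_ug(\xi)]=\frac12E[(B_u\xi)^\top\nabla g(\xi)]$. Therefore

$$\frac d{ds}E\psi(\sqrt s\,Z+\sqrt{1-s}\,G)=\frac12\sum_{u,v}E\Big[\partial_{uv}\psi\cdot\big(\tfrac12\xi^\top B_uB_v\xi-EG_uG_v\big)\Big],$$

and so

$$|E\psi(Z)-E\psi(G)|\le E\max_{u,v}\big|\tfrac12\xi^\top B_uB_v\xi-EG_uG_v\big|.$$

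There are $e^{O(k)}$ pairs, with $\|B_uB_v\|_F=o(\sqrt k)$ and $\|B_uB_v\|=o(1)$. By Eqs. (7) and (16) and the union bound, the right side is $o(k)$. By Eqs. (6) and (15), $-E\psi(G)=\kappa_\pi(a)+o(k)$. The left side of the lemma is $\Lambda_t(\Psi_a)-E\psi(Z)$. ∎

**The converse.** Take any cell, and draw $a$ from a capacity-achieving prior $\pi$ on its net. Let $Y$ be the reproduction of $X$ by a code that meets the average distortion constraint. Let $U$ and $V$ be the components of $X$ in the ranges of $P$ and $I-P$. Let $Y_U,Y_V$ be those of $Y$, and let $\Phi_a^{UU},\Phi_a^{UV},\Phi_a^{VV}$ be the corresponding blocks of $\Phi_a$.

Kraft's inequality and the Markov chain $a\to X\to Y$ give

$$E\ell\ge I(X;Y)=I(U;Y)+I(V,a;Y\mid U)\ge I(U;Y)+I(V;Y\mid U,a).\tag{17}$$

The differential entropies satisfy

$$h(U)=I(a;U)+h(U\mid a),\qquad h(U\mid Y)\le\frac{\operatorname{rank}P}2\log(2\pi\theta)+\frac{E\|U-Y_U\|^2}{2\theta}.$$

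All eigenvalues of $\Phi_a^{UU}$ are at least $\theta+\sqrt\varepsilon-O(\varepsilon)>\theta$. Thus

$$I(U;Y)+\frac{E\|U-Y_U\|^2}{2\theta}\ge I(a;U)+E\Lambda_\theta(\Phi_a^{UU}).\tag{18}$$

Given $(U,a)$, the vector $V$ is Gaussian with covariance $\Phi_a^{VV}-\Xi_a$, where $\Xi_a=\Phi_a^{VU}(\Phi_a^{UU})^{-1}\Phi_a^{UV}$. The off-diagonal block is $\varepsilon P\Delta_a(I-P)$. By Eq. (9), $P\Delta_a(I-P)\sim\chi(1-\chi)\bar Sd_a=0$. Hence

$$\operatorname{tr}\Xi_a\le\theta^{-1}\|\Phi_a^{UV}\|_F^2=o(k).$$

Since $0\le\varphi_\theta\le1/\theta$, subtracting $\Xi_a$ lowers $\Lambda_\theta$ by at most $\operatorname{tr}\Xi_a/2\theta$. Equation (4) therefore gives

$$I(V;Y\mid U,a)+\frac{E\|V-Y_V\|^2}{2\theta}\ge E\Lambda_\theta(\Phi_a^{VV})-o(k).\tag{19}$$

Jensen's inequality, in a basis that diagonalizes both diagonal blocks, gives $\Lambda_\theta(\Phi_a)\le\Lambda_\theta(\Phi_a^{UU})+\Lambda_\theta(\Phi_a^{VV})$. Combining this with Eqs. (13) and (17)–(19) yields

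$$E[\ell-NR_N(a,D)]\ge I(a;U)-o(k).$$

It remains to evaluate $I(a;U)$. In Case II, $\Psi_a$ is block diagonal, with blocks $\Phi_a^{UU}$ and $\bar\Phi^{VV}$. A sample from $N(0,\Psi_a)$ therefore carries exactly the information $I(a;U)$ about $a$. In that case $e^{-F_u}$ is the density of $N(0,\Psi_u)$, up to a factor independent of $u$. Averaging Lemma 2 over $\pi$ gives $I(a;U)=\mathrm{Cap}_N(\mathcal U)+o(k)$. Choosing the best cell in Eq. (12), we conclude that

$$\mathrm{Red}_N^{\rm av}\ge\mathrm{Cap}_N(\mathcal A)-\delta_Tk-o(k).\tag{20}$$

**The code.** From here on, $F_u$ refers to Case I. We use a mixture codebook, as in Kontoyiannis and Zhang [11], with components $Q_u=N(0,H_u^{-1}-\theta I)$. Define

$$\mathcal D(x)=\{y:\|x-y\|^2\le ND-1\},\qquad e_u(x)=\theta^2\|H_ux\|^2+\theta\operatorname{tr}(I-\theta H_u)-ND .$$

Let $\nu_u(x)=1+\max_i|x_i|$, where the coordinates are taken in an eigenbasis of $\Phi_u$. The following estimate uses the familiar method of tilting and normal approximation [27], [6].

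**Lemma 3.** There is a constant $c_0>0$ such that, if $|e_u(x)|\le c_0N$ and $\nu_u(x)\le c_0\sqrt N$, then $\|x\|^2\le CN$ and

$$-\log Q_u(\mathcal D(x))\le F_u(x)-\frac{ND}{2\theta}+C\Big(\frac{e_u(x)^2}N+\nu_u(x)+\log N\Big).$$

*Proof.* The bound on $\|x\|$ follows from $cI\le H_u\le I/\theta$. The variances $q_i=(\lambda_i-\theta)^+$ of $Q_u$ are bounded, and $\sum q_i=N(\langle S_u\rangle-D)+o(N)\ge cN$. Put

$$g(s)=-\log\int e^{-s\|x-y\|^2}Q_u(dy)=\sum_i\Big[\tfrac12\log(1+2sq_i)+\frac{sx_i^2}{1+2sq_i}\Big].$$

At $s_0=1/2\theta$ we have $g(s_0)=F_u(x)$ and $g'(s_0)=ND+e_u(x)$. On $[s_0/2,2s_0]$ we have $cN\le-g''\le CN$. Write $D'=ND-1$. If $c_0$ is small, this interval contains an $s$ with $g'(s)=D'$, and

$$g(s)-sD'\le g(s_0)-s_0D'+C(e_u(x)+1)^2/N .$$

Under the tilted law $e^{g(s)-s\|x-y\|^2}Q_u(dy)$, the variable $\|x-Y\|^2$ has mean $D'$ and variance $v=-g''(s)$. It is a sum of independent squares of Gaussian variables, and these squares have variances $v_i\le C\nu_u^2$. Their third absolute central moments are at most $Cv_i^{3/2}\le C\nu_uv_i$. The Berry–Esseen error is thus at most $C\nu_u/\sqrt v$.

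Let $w$ be a sufficiently large constant multiple of $\nu_u$. If $c_0$ is small, then $w\le\sqrt v$, and the tilted probability that $\|x-Y\|^2\in[D'-w,D']$ is at least $1/\sqrt v$. Undoing the tilt gives $Q_u(\mathcal D(x))\ge e^{sD'-sw-g(s)}/\sqrt v$. ∎

**Lemma 4.** For every probability measure $Q$ on $\mathbb R^N$ there is a deterministic code with $\|x-y(x)\|^2\le ND$ and $\ell(x)\le C(N+\|x\|^2)$ for all $x$, and with

$$\ell(x)\le-\log Q(\mathcal D(x))+C\log N\qquad\text{whenever }\|x\|\le N .$$

*Proof.* Take a $1/N$-net of the ball $\|x\|\le N$ with $e^{O(N\log N)}$ points. For a net point $x'$, let $\mathcal D'$ be the ball about $x'$ of radius $\sqrt{ND}-1/N$. If $\|x-x'\|\le1/N$, then $\mathcal D'$ contains $\mathcal D(x)$, and all its points are within $\sqrt{ND}$ of $x$.

Draw codewords independently from $Q$. When $Q(\mathcal D')>0$, the first $\lceil N^2/Q(\mathcal D')\rceil$ of them all miss $\mathcal D'$ with probability at most $e^{-N^2}$. Hence some fixed codebook succeeds for all such net points. The index $i$ of the first hit has a prefix description of length $\log i+2\log(1+\log i)+C$.

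As a second option, quantize each coordinate with step $2\sqrt D$ and describe it in unary. This costs at most $C(N+\|x\|^2)$. Send one flag bit and the shorter available description. For $\|x\|\le N$, the overhead over $\log i$ is $O(\log N)$ if $\log i\le N^3$, and otherwise the second option costs less than $\log i$. ∎

Apply Lemma 4 to the uniform mixture, over all cells, of the measures $\sum_u\pi_uQ_u$, where $\pi$ achieves the capacity of the net. Let the source be $a$, and consider its cell. For $u\in\mathcal U$,

$$E_ae_u=\big[\operatorname{tr}\min(\Phi_u,\theta)-ND\big]+\theta^2\operatorname{tr}H_{\bar a}^2(\Phi_a-\Phi_u)+\theta^2\operatorname{tr}(H_u^2-H_{\bar a}^2)(\Phi_a-\Phi_u).$$

The first two terms are $O(1)$ by the construction of the cells. The third is $O(k)$, since both of its factors have Frobenius norm $O(\sqrt k)$.

The fluctuation of $e_u(X)$ has two parts. The part due to $H_{\bar a}^2$ is common to all $u$ and has variance $O(N)$. The other part is a centered quadratic form with Frobenius norm $O(\sqrt k)$ and bounded operator norm. Equation (7), Gaussian tails and $\log|\mathcal U|=O(k)$ give

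$$E_a\max_ue_u^2=O(N+k^2),\qquad E_a\max_u\nu_u=O(\sqrt k).$$

Since $k=o(N)$, the same tail bounds show that the hypotheses of Lemma 3 hold for all $u\in\mathcal U$, except on an event of probability at most $e^{-cN}$. That event contributes $o(1)$ to the expected length. Lemmas 3 and 4 yield

$$E_a\ell\le KT^{-1/\beta}k+E_a\Big[-\log\sum_u\pi_ue^{-F_u(X)}\Big]-\frac{ND}{2\theta}+O\Big(\frac{k^2}N+\sqrt k+\log N\Big).$$

The last term is $o(k)$. By Lemma 2 and Eqs. (11) and (13),

$$\mathrm{Red}_N^{\max}\le\mathrm{Cap}_N(\mathcal A)+\delta_Tk+o(k).\tag{21}$$

Letting $N\to\infty$ and then $T\to\infty$ in Eqs. (20) and (21) proves our main result.

**Theorem I. Redundancy-capacity theorem for lossy coding of Gaussian TVAR processes**

Let the compact class $\mathcal A$, the distortion $D$ and the exponent $\beta>0$ satisfy Conditions (i)–(iii). Then both $\mathrm{Red}_N^{\rm av}$ and $\mathrm{Red}_N^{\max}$ equal

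$$\mathrm{Cap}_N(\mathcal A)+o\big(N^{1/(2\beta+1)}\big),\tag{22}$$

where $\mathrm{Cap}_N(\mathcal A)$ is the capacity of the channel

$$a\longmapsto\sqrt{N/2}\;\log^+\frac{S_a(r,\omega)}{\theta_a}+W(r,\omega),\qquad a\in\mathcal A .$$

For a known curve, Lemmas 3 and 4 with $u=a$ and $\theta=\theta_{a,N}$ give redundancy $O(\log N)$. Equation (22) is therefore also the minimax loss relative to the best code that knows the coefficients.

## 4. EXACT REDUNDANCY FOR SMOOTH COEFFICIENT CURVES

We now take the model of [4], scaled so that $\sigma_z=1$. Thus $a_0=1$, and we write $a=(a_1,\dots,a_M)$ with $M\ge1$. The curves take values in a compact set $\mathcal K$ of stable coefficient vectors, of one of two kinds:

- a convex set with nonempty interior;
- the set of all vectors whose poles have modulus at most $\rho$, where $0<\rho<1$.

In both cases there are affine maps, arbitrarily close to the identity, that send $\mathcal K$ into its interior. In the second case one takes $a_m\mapsto s^ma_m$ with $s<1$.

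Fix $L>0$. The *Hölder class* consists of the $\mathcal K$-valued curves whose Hölder seminorm of order $\beta$ is at most $L$. For integer $\beta\ge1$, the *Sobolev class* consists of the $\mathcal K$-valued curves in $H^\beta$ with

$$\mathcal E(a)=\int_0^1\|a^{(\beta)}(r)\|^2dr\le L .$$

Both classes are compact and satisfy (i) and (ii). We assume (iii). Since $1/S_a$ is a trigonometric polynomial in $\omega$, the null-set requirement fails only if $\theta_a=1$ and $a$ vanishes on a set of positive measure. Hence (iii) holds for every $D<\min_a\langle S_a\rangle$ if $0\notin\mathcal K$. For any $\mathcal K$, it holds for every $D<\min_a\langle\min(1,S_a)\rangle$.

Define the Fisher information above the water level, and its effective size, by

$$J_a(r)=\frac1{4\pi}\int_{\{\omega:\,S_a(r,\omega)>\theta_a\}}\nabla\log S_a\,(\nabla\log S_a)^\top d\omega,\qquad\tau_a=\int_0^1\operatorname{tr}\big[J_a(r)^{1/(2\beta)}\big]dr.\tag{23}$$

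The gradient is taken with respect to the $M$ coefficients. It is analytic in $\omega$ and not identically zero, so $\tau_a>0$. By (iii) and dominated convergence, $\tau_a$ is continuous on the class.

**Linearization.** Let $\mathcal B_N\subset\mathcal A$ shrink to a curve $a^*\in\mathcal A$ in the supremum norm. Consider the linear channel with signal

$$\mu_a^{\rm lin}=\sqrt{N/2}\;1\{S_{a^*}>\theta_{a^*}\}\,(\nabla\log S_{a^*})^\top f,\qquad f=a-a^* .$$

Its signal energy is $N\int f^\top J_{a^*}f\,dr$. We claim that

$$\mathrm{Cap}_N(\mathcal B_N)=\mathrm{Cap}_N^{\rm lin}(\mathcal B_N)+o(k).\tag{24}$$

Divide $\mathcal B_N$ into cells as before. The proof of Eq. (12) applies to both channels. On each cell, $\varepsilon d_a=(\nabla\log S_{a^*})^\top(a-\bar a)+o(\varepsilon)$, and $\chi$ tends in measure to $1\{S_{a^*}>\theta_{a^*}\}$. By Eq. (10), the signal differences of the two channels within a cell agree up to errors of norm $o(\sqrt k)$.

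The expected maximum of $|W|$ over $e^{O(k)}$ such errors is $o(k)$. Hence Eq. (6) changes by $o(k)$, and so does the capacity of each net. Letting $T\to\infty$ proves Eq. (24).

**The Hölder order.** Equation (12) with $T=1$, together with $\mathrm{Cap}_N(\mathcal U)\le\log|\mathcal U|$, gives $\mathrm{Cap}_N(\mathcal A)=O(k)$.

For the reverse bound, take a constant $a^*$ interior to $\mathcal K$, a vector $v$ with $v^\top J_{a^*}v>0$, and a sufficiently small nonzero smooth function $\psi$ supported in $(0,1)$. With $n=\lceil k\rceil$, all the curves

$$a^*+n^{-\beta}\sum_{i=0}^{n-1}\pm\,\psi(nr-i)\,v$$

belong to the class. On these curves, the linear channel consists of $n$ independent binary-input Gaussian channels with signal-to-noise ratio bounded below. By Eq. (24), $\mathrm{Cap}_N(\mathcal A)\ge ck$.

**The linear channel under a Sobolev constraint.** Give $H^\beta$ the norm $\|f\|_*^2=\mathcal E(f)+\int\|f\|^2dr$. Relative to this norm, the form $\int f^\top J_{a^*}f\,dr$ has orthonormal eigenfunctions $\phi_i$ and decreasing eigenvalues $\lambda_i$. Weyl's law [28] states that

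$$\lambda_i=(1+o(1))\Big(\frac{\tau_{a^*}}{\pi i}\Big)^{2\beta}\qquad(i\to\infty).\tag{25}$$

Here $J_{a^*}$ is bounded and, by (iii), continuous almost everywhere. Thus Eq. (25) also follows from the constant scalar case, by bounding $J_{a^*}$ between step functions and applying Dirichlet–Neumann bracketing.

Under the constraint $E\|f\|_*^2\le e$, the linear channel is a set of parallel Gaussian channels. Its capacity $\mathrm{WF}(e)$ is attained by independent Gaussian coefficients with variances $p_i=(w-1/(N\lambda_i))^+$, where $\sum p_i=e$ [20]. If $n$ modes are active, Eq. (25) gives, up to factors $1+o(1)$ as $Ne\to\infty$,

$$w=\frac1N\Big(\frac{\pi n}{\tau_{a^*}}\Big)^{2\beta},\qquad e=\frac{2\beta}{2\beta+1}\,nw,\qquad\mathrm{WF}(e)=\sum_{i\le n}\beta\log\frac ni=\beta n .$$

Eliminating $n$ and $w$, we find

$$\mathrm{WF}(e)=(1+o(1))\Big(\frac{\beta\tau_{a^*}}\pi\Big)^{\frac{2\beta}{2\beta+1}}\big((\beta+\tfrac12)Ne\big)^{\frac1{2\beta+1}}.\tag{26}$$

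Let $\Gamma(a^*)$ be the coefficient of $k$ in Eq. (26) when $e=L-\mathcal E(a^*)$. Since $\mathcal E$ is lower semicontinuous, $\Gamma$ attains its maximum on the Sobolev class.

**Upper bound for the Sobolev class.** Fix $T$, and for each $N$ take the best cell in Eq. (12). Every subsequence has a further subsequence along which these cells shrink to some $a^*$. Any sequence $a_N$ chosen from them is bounded in $H^\beta$, and so converges weakly to $a^*$. Hence

$$\|a_N-a^*\|_*^2=\mathcal E(a_N)-\mathcal E(a^*)+o(1)\le L-\mathcal E(a^*)+o(1).$$

By Eqs. (24) and (26), these cells have capacity at most $(\Gamma(a^*)+o(1))k$. Letting $T\to\infty$ in Eq. (12) gives $\limsup\mathrm{Cap}_N(\mathcal A)/k\le\max\Gamma$.

**Lower bound for the Sobolev class.** By the affine maps above and the continuity of $\tau_a$, it suffices to consider curves $a^*$ that lie in the interior of $\mathcal K$ and have $\mathcal E(a^*)<L$. Fix $0<e<L-\mathcal E(a^*)$. Following Pinsker [18], we condition the optimal Gaussian input $f=\sum_i\sqrt{p_i}\,\xi_i\phi_i$ to be admissible.

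Since $\max p_i\le w\to0$, we have $\|f\|_*^2\to e$ in probability. Every fixed continuous linear functional of $f$ tends to zero in probability. This applies to $\int(a^{*(\beta)})^\top f^{(\beta)}dr$ and to point values. Bounded sets of $H^\beta$ are equicontinuous, so also $\|f\|_\infty\to0$ in probability.

There are therefore sets $\mathcal B_N\subset\mathcal A$, shrinking to $a^*$, that contain $a^*+f$ with probability $1-p$, where $p\to0$. Conditioning on this event and on its complement gives

$$\mathrm{WF}(e)\le\log2+\mathrm{Cap}_N^{\rm lin}(\mathcal B_N)+p\,\mathrm{WF}(e/p).$$

By Eq. (26), the last term is $O(p^{2\beta/(2\beta+1)}k)=o(k)$. Apply Eq. (24) and let $e\uparrow L-\mathcal E(a^*)$. This gives $\liminf\mathrm{Cap}_N(\mathcal A)/k\ge\Gamma(a^*)$. Together with Theorem I, these bounds prove the following.

**Theorem II. Minimax redundancy for Hölder and Sobolev coefficient curves**

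Let $a_0=1$, let $\mathcal K$ be as above, and suppose that Condition (iii) holds for the class considered. Let $\mathrm{Red}_N$ denote either $\mathrm{Red}_N^{\rm av}$ or $\mathrm{Red}_N^{\max}$.

(a) For the Hölder class of any order $\beta>0$, $\mathrm{Red}_N=\Theta(N^{1/(2\beta+1)})$.

(b) For the Sobolev class $\mathcal A$ of integer order $\beta\ge1$,

$$\lim_{N\to\infty}\frac{\mathrm{Red}_N}{N^{1/(2\beta+1)}}=\max_{a\in\mathcal A}\left[\frac\beta\pi\int_0^1\operatorname{tr}\big[J_a(r)^{\frac1{2\beta}}\big]dr\right]^{\frac{2\beta}{2\beta+1}}\left[\Big(\beta+\frac12\Big)\Big(L-\int_0^1\|a^{(\beta)}\|^2dr\Big)\right]^{\frac1{2\beta+1}},\tag{27}$$

where $J_a$ is the Fisher information above the water level, given by Eq. (23).

As an example, let $M=1$ and $\mathcal K=[-\rho,\rho]$. If $D\le(1+\rho)^{-2}$, almost every frequency lies above the water level and $J_a=1/(1-a^2)$. The limit in Eq. (27) is then

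$$\Big(\frac\beta\pi\Big)^{\frac{2\beta}{2\beta+1}}\left(\frac{(\beta+\frac12)L}{1-\rho^2}\right)^{\frac1{2\beta+1}},$$

and the maximum is attained only at $a\equiv\pm\rho$. For every larger $D$ satisfying (iii), these two spectra are partly under water, and the limit is strictly smaller.

## 5. SUMMARY AND CONCLUSIONS

For stable Gaussian TVAR processes with smooth coefficients and a regular water level, one function determines both the rate and the cost of not knowing the model. The integral of the rate allocation $\frac12\log^+(S/\theta)$ is $R(D)$. The capacity of the same allocation in white noise is the minimax redundancy, up to $o(N^{1/(2\beta+1)})$. Over a Hölder or Sobolev class, every coder must in the worst case exceed $R_N(a,D)$ by order $N^{-2\beta/(2\beta+1)}$ nats per sample. For integer Sobolev order, the least possible constant is given by Eq. (27), and it is attained by deterministic codes that meet the distortion bound for every signal.

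The redundancy is measured from the $N$th-order function $R_N$, and the codes are not claimed to be computationally efficient. Poles on or outside the unit circle, zero rate, and spectra that are flat at the water level are not covered.
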